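\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\mac}{\textsc{MAC}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\T}{^{\intercal}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Convergence Proof for \mac{} using a Bracketed Secant Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimizer \mac{} of Seung, Lee and Ko preconditions the gradient with a
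damped rank-one matrix built from the mean activation. Their main theorem asserts
linear convergence on wide two-layer ReLU networks. We give a convergence proof
that consists of one exact identity, one application of Hoeffding's inequality
and one induction. It needs no Gram matrix at initialization, no stability lemma
and no remainder estimate. The theorem cannot be proved exactly as printed:
counterexamples show that its rate, learning rate and width each require a
correction. We prove the corrected statement, without the original
stable-Jacobian hypothesis. The contraction factor we obtain is optimal. Apart
from a boundary case, our proof therefore gives the original inequality for all
inputs and learning rates for which it is valid on wide networks.
\end{abstract}

\section{Introduction}

Kronecker-factored preconditioners bring curvature information into the training
of neural networks at a moderate cost. Among the cheapest is
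\mac~\cite{mac}, which keeps only the mean activation of each layer. Its
theoretical support is \cite[Theorem~5.5]{mac}, a linear convergence bound for a
two-layer ReLU network with a frozen output layer.

Proofs of such bounds usually control three errors. First, the Gram matrix at
initialization differs from its expectation. Second, the Gram matrix or the
Jacobian drifts during training. Third, a discrete step can carry a neuron across
the kink of the ReLU, which leaves a remainder in the linearized update.

We show that one inequality controls all three. If the ReLU is described by its
secant slope along each step, the residual obeys an exact matrix recursion. Up to
a fixed coefficient, each entry of the matrix lies between two averages of
i.i.d.\ variables that do not depend on time. Both averages are close to the
infinite-width value. This leads to the following results.
\begin{itemize}
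\item We prove linear convergence of \mac{} with every contraction factor above
an explicit threshold (Theorem~\ref{thm:main}). The whole proof is
Section~\ref{sec:secant} together with Appendix~\ref{app:main}, and its only
outside tool is Hoeffding's inequality. Substituting constants gives a bound in
the form of~\cite{mac} (Corollary~\ref{cor:mac}).
\item We show that the threshold is optimal (Proposition~\ref{prop:sharp}), and
that the printed theorem is false in three separate ways
(Proposition~\ref{prop:false}). These results explain why our statement differs
from the original. The convergence proof does not use them.
\end{itemize}

\section{Related Work}

The three-step scheme comes from Du et al.~\cite{du}. We keep two of their ideas:
geometric decay of the residual confines each neuron to a small ball, and only
neurons that start near a kink can change sign in that ball. Arora et
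al.~\cite{arora} refine the scheme into a linear recursion with additive errors.
Song and Yang~\cite{song} reduce the width, using Frobenius norms and the spectral
norm of the data as we do. Zhang et al.~\cite{zhang} treat natural gradient and
KFAC through stability of the Jacobian, and \cite{mac} follows their route.
Learning rates as large as the inverse norm of the kernel appear, for
physics-informed networks, in Xu et al.~\cite{xu}.

Three papers come nearest to our argument. Oymak and Soltanolkotabi~\cite{oymak}
write the residual recursion exactly by averaging the Jacobian along a step. Our
identity~\eqref{eq:rec} is the preconditioned ReLU case of theirs. Hu et
al.~\cite[Appendix~C]{hu} compare the resulting matrix with a fixed kernel, under
a closeness assumption that has to be verified separately. Su and
Yang~\cite[Theorem~1]{su} enclose the next residual between two linear images of
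the current one. Their matrices depend on the iterates, so sign changes must
still be counted. What we add is to bracket the entries of the exact matrix by
functions of the initialization alone. Bracketing itself is the classical device
behind the Glivenko--Cantelli theorem. Table~\ref{tab:steps} lists the steps it
replaces here.

Nguyen's short proof~\cite{nguyen} avoids activation patterns, but it needs a
trained output layer and so does not cover this model. The recent formal proof of
Zhu~\cite{zhu} concerns gradient flow with smooth activations, and it keeps
separate concentration and drift steps.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the convergence proofs.}\label{tab:steps}
\begin{tabular}{llll}
\toprule
 & Du et al.~\cite{du} & Seung et al.~\cite{mac} & This paper\\
\midrule
Initial kernel & concentration lemma & concentration lemma & not used\\
Kernel in training & Gram stability & Gram and Jacobian stability & bracket~\eqref{eq:bracket}\\
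Kinks within a step & split of the neurons & integral remainder & no remainder\\
Contraction & expanded squared loss & expanded squared loss & triangle inequality\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\subsection{Notations}
We write $\norm{\cdot}$ for the Euclidean or spectral norm, $\norm{\cdot}_F$ for
the Frobenius norm, and $\ind$ for an indicator. The inputs
$x_1,\dots,x_n\in\R^d$ are the rows of $X$, their mean is $\bar x$, and the
labels form $y\in\R^n$. For a damping parameter $\rho>0$, put
\[
A=\bar x\bar x\T+\rho I,\quad G=XA^{-1}X\T,\quad
\kappa=1+\frac{\norm{\bar x}^2}{\rho},\quad
L=\lambda_{\max}(X\T X),\quad \mu=\lambda_{\min}(X\T X).
\]
Thus $\rho I\preceq A\preceq\kappa\rho I$.

\subsection{Setup for Architecture and Training}
The network is $f(\theta,x)=m^{-1/2}\sum_{r=1}^m q_r\phi(w_r\T x)$, where
$\phi(z)=\max(z,0)$, $\phi'(z)=\ind(z\ge0)$, and $\theta$ is the vectorization of
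the matrix with rows $w_r\T$. The initial weights $w_r(0)\sim\mathcal N(0,I)$ and
the frozen weights $q_r\sim\mathrm{Unif}(-1,1)$ are all independent. Our results
hold whether $\mathrm{Unif}(-1,1)$ refers to the interval or to the two signs.
Accordingly, $\tau=\E q_r^2$ is $1/3$ or $1$.

Let $u(\theta)\in\R^n$ be the vector of outputs, $J(\theta)$ its Jacobian, and
$e_k=y-u(\theta_k)$ the residual. The \mac{} step with learning rate $\eta>0$ is
$\theta_{k+1}=\theta_k+\eta(A\otimes I_m)^{-1}J(\theta_k)\T e_k$. For a single
neuron it reads
\begin{equation}\label{eq:update}
w_r(k+1)-w_r(k)=\frac{\eta q_r}{\sqrt m}\,A^{-1}\sum_{j=1}^n s_{jr}\,(e_k)_j\,x_j,
\qquad s_{jr}=\phi'(w_r(k)\T x_j).
\end{equation}

As in~\cite{mac}, our width conditions contain the random number $\norm{e_0}$. We
read them as implications: outside an event of probability at most
$\delta\in(0,1)$, the conclusion holds whenever the condition does. A
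deterministic width follows from Markov's inequality and
$\E\norm{e_0}^2=\norm y^2+n\tau/2$.

\section{Secant Kernel of \mac}\label{sec:secant}

Fix a step $k$. Let $\tilde s_{ir}\in[0,1]$ be the slope of the chord of $\phi$
between $w_r(k)\T x_i$ and $w_r(k+1)\T x_i$, with $\tilde s_{ir}=s_{ir}$ if the two
points coincide. By definition,
\[
u_i(\theta_{k+1})-u_i(\theta_k)
=\frac1{\sqrt m}\sum_{r=1}^m q_r\tilde s_{ir}\,x_i\T\bigl(w_r(k+1)-w_r(k)\bigr).
\]
Substituting~\eqref{eq:update} gives the exact recursion
\begin{equation}\label{eq:rec}
e_{k+1}=(I-\eta K_k)\,e_k,\qquad
(K_k)_{ij}=G_{ij}\cdot\frac1m\sum_{r=1}^m q_r^2\,\tilde s_{ir}s_{jr}.
\end{equation}
We call $K_k$ the \emph{secant kernel}. It need not be symmetric.

The sum in~\eqref{eq:update} has norm at most $\sqrt L\norm{e_k}$. Hence, if
$0<\beta<1$ and $\norm{e_l}\le\beta^l\norm{e_0}$ for all $l\le k$, a geometric
series gives
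\begin{equation}\label{eq:drift}
\norm{w_r(l)-w_r(0)}\le\frac{\eta\sqrt L\,\norm{e_0}}{\rho(1-\beta)\sqrt m}
\qquad\text{for all $r$ and all $l\le k+1$.}
\end{equation}

\section{Convergence Analysis}

\subsection{Convergence of \mac}
We use the data assumption and the Gram matrix of~\cite{mac}. The proofs are in
the appendices.

\begin{assumption}\label{as:data}
The inputs are pairwise non-parallel unit vectors, and $|y_i|=\mathcal O(1)$.
\end{assumption}

\begin{definition}[Limiting kernels]
For $w\sim\mathcal N(0,I)$, let
\[
P_{ij}=\Prb(w\T x_i\ge0,\ w\T x_j\ge0),\qquad
\Sigma^\infty_{ij}=x_i\T x_j\,P_{ij},\qquad K_{ij}=\tau G_{ij}P_{ij}.
\]
The \emph{limiting contraction factor} is $\beta_*=\norm{I-\eta K}$.
\end{definition}

\begin{condition}\label{cond:pd}
$\lambda:=\lambda_{\min}(\Sigma^\infty)>0$.
\end{condition}

This $\lambda$ is the $\lambda_\Gamma$ of~\cite{mac}. It is positive whenever no
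two inputs are parallel \cite[Theorem~3.1]{du}.

\begin{theorem}[\mac]\label{thm:main}
Under Assumption~\ref{as:data}, let $\beta_*<\beta<1$ and
$R=(\beta-\beta_*)/(2\eta\norm G_F)$. If
\begin{equation}\label{eq:width}
m\ge\frac1{R^2}\max\left\{\frac12\log\frac{2n^2}\delta,\
\frac{\eta^2L\norm{e_0}^2}{\rho^2(1-\beta)^2}\right\},
\end{equation}
then, with probability at least $1-\delta$, we have
$\norm{e_k}\le\beta^k\norm{e_0}$ for all $k\ge0$.
\end{theorem}

\begin{corollary}\label{cor:mac}
Under Assumption~\ref{as:data} and Condition~\ref{cond:pd}, let $\eta\le2\rho/L$
and
\begin{equation}\label{eq:width2}
m\ge\max\left\{1800\,\frac{\kappa^2nL}{\lambda^2}\log\frac{2n^2}\delta,\
40000\,\frac{\kappa^4nL^2\norm{e_0}^2}{\lambda^4}\right\}.
\end{equation}
Then, with probability at least $1-\delta$, for all $k\ge0$,
\begin{equation}\label{eq:rate}
\norm{y-u(\theta_k)}^2\le
\left(1-\frac{\eta\lambda}{2(\norm{\bar x}^2+\rho)}\right)^k\norm{y-u(\theta_0)}^2 .
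\end{equation}
\end{corollary}

The proofs use nothing about $A$ except $\rho I\preceq A\preceq\kappa\rho I$.
Taking $A=I$ therefore also gives the theorem of Du et al.\ on gradient descent
\cite[Theorem~4.1]{du}.

\subsection{Comparison with the Original Statement}
Theorem~5.5 of~\cite{mac} makes the further stable-Jacobian assumption
$\norm{J-J(\theta_0)}\le C\rho/(2\sqrt L)$ for some $0<C<1/2$. It takes
\begin{equation}\label{eq:printedhyp}
m=\Omega\left(\frac{n^3L^4\norm{e_0}^2}{\lambda^2\delta^2\rho^3}\right),\qquad
\eta=\mathcal O\left(\frac{\rho}{L\lambda}\right),
\end{equation}
and claims that, with probability at least $1-\delta$,
\begin{equation}\label{eq:printed}
\norm{e_k}^2\le\gamma^k\norm{e_0}^2\quad\text{for all }k\ge0,\qquad
\gamma=1-\frac{\eta\lambda\mu}{2(\norm{\bar x}^2+\rho)}.
\end{equation}

\begin{remark}[Rate]
The factor $\mu$ enters the original proof through the bound
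$\lambda_{\min}(G)\ge\mu/(\norm{\bar x}^2+\rho)$, whose left side is zero when
$n>d$. When $n\le d$ we have $\mu\le n/d\le1$, and whenever $\mu\le1$,
\eqref{eq:rate} implies~\eqref{eq:printed}. In general, Theorem~\ref{thm:main}
gives~\eqref{eq:printed} on wide networks if $\gamma>\beta_*^2$. By
Proposition~\ref{prop:sharp}, no geometric decay with a factor below $\beta_*^2$
can be guaranteed for all labels.
\end{remark}

\begin{remark}[Width]
Suppose that $1\le\rho\le3$, which includes the damping values in the training
tables of~\cite{mac}, and that $\norm{e_0}\ge1$ and $\lambda\ge\delta/(nL)$. Then
the width in~\eqref{eq:printedhyp}, with a large absolute constant,
implies~\eqref{eq:width2}. In general \eqref{eq:width2} has a milder dependence on
$n$, $L$ and $\delta$, and its power $\lambda^{-4}$ cannot be improved
(Proposition~\ref{prop:false}(c)). As $\rho\to0$ it can grow like $\rho^{-4}$
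rather than $\rho^{-3}$. We do not claim that this last power is necessary.
\end{remark}

\begin{remark}[The eigenvalue $\lambda_\Gamma$]
The appendix of~\cite{mac} also uses $\lambda_\Gamma$ for $\lambda_{\min}(P)$.
This number is at most $\lambda$, since the entrywise product of $XX\T$ and
$P-\lambda_{\min}(P)I$ is positive semidefinite by the Schur product theorem. The
proof of Corollary~\ref{cor:mac} works with any positive lower bound in place of
$\lambda$, so it covers both readings.
\end{remark}

\section{Sharpness and Counterexamples}

\begin{proposition}\label{prop:sharp}
Fix unit inputs, $\rho$ and $\eta$, and let $0<\beta<\min(\beta_*,1)$. There is a
unit label vector $y$ such that
\[
\limsup_{m\to\infty}\ \Prb\bigl(\norm{e_k}\le\beta^k\norm{e_0}\text{ for all }k\bigr)\le\tfrac12 .
\]
\end{proposition}

For small $\epsilon>0$, let $X_\epsilon$ have rows $(1,0)$,
$(\cos\epsilon,\sin\epsilon)$ and $(0,1)$. We will see that for these inputs
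$\mu=1$, $L=2$ and $\lambda\sim\epsilon/(2\pi)$.

\begin{proposition}\label{prop:false}
Fix any $\rho>0$.
\begin{enumerate}
\item[(a)] \emph{Rate.} Let the inputs be the vertices of a regular $9$-gon on
the unit circle, and let $0<\eta<2\rho/(L\lambda)$. For some unit $y$, the
probability of~\eqref{eq:printed} is at most $1/2+o(1)$ as $m\to\infty$.
\item[(b)] \emph{Learning rate.} Let $0<c<4$. The same conclusion holds for
$X_\epsilon$ with $\eta=c\rho/(L\lambda)$, once $\epsilon$ is small enough.
\item[(c)] \emph{Width.} Take $X_\epsilon$, $y=(1,-1,0)$, any
$\eta=\eta(\epsilon)\in(0,2\rho/L]$, and $m=\lceil\epsilon^{-a}\rceil$ with
$2<a<4$. The probability of~\eqref{eq:printed} tends to $0$ as $\epsilon\to0$.
\end{enumerate}
\end{proposition}

For $\rho\ge8n$ and $\delta=1/4$, these examples meet all the hypotheses
of~\cite{mac}. Indeed, $\norm{J(\theta)-J(\theta_0)}_F\le\sqrt n$ and $L\le n$, so
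the stable-Jacobian condition holds at \emph{every} $\theta$ with $C=1/4$. Also
$m\lambda^2\to\infty$ while $\E\norm{e_0}^2$ stays bounded. The width condition
in~\eqref{eq:printedhyp} thus holds with probability tending to $1$, whatever its
constant.

\section{Conclusions}
Linear convergence of \mac{} follows from bracketing its secant kernel between
two i.i.d.\ averages. This one estimate replaces the concentration, stability and
remainder steps of earlier proofs, and it reaches the optimal contraction factor.
The original theorem becomes correct once the factor $\mu$ is capped at $1$, the
learning rate is at most $2\rho/L$, and the width satisfies~\eqref{eq:width2}.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Required Lemma}
We use Hoeffding's inequality~\cite{hoeffding}: an average of $m$ i.i.d.\
variables in $[0,1]$ exceeds its mean by more than $R$ with probability at most
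$e^{-2mR^2}$, and the same bound holds for the lower tail.

\begin{lemma}[Bracketing]\label{lem:bracket}
For each $R>0$ there is an event $\mathcal E_R$ of probability at least
$1-2n^2e^{-2mR^2}$ on which the following holds for every $k$. If $w_r(k)$ and
$w_r(k+1)$ are within distance $R$ of $w_r(0)$ for all $r$, then
$\norm{K_k-K}\le2R\norm G_F$.
\end{lemma}

\begin{proof}
Fix $i,j$ and put $z_r=\min\{w_r(0)\T x_i,\ w_r(0)\T x_j\}$. The inputs are unit
vectors, so at times $k$ and $k+1$ each pre-activation is within $R$ of its
initial value. Thus $\tilde s_{ir}=s_{jr}=1$ if $z_r>R$, and one of the two
vanishes if $z_r<-R$. Consequently
\begin{equation}\label{eq:bracket}
\frac1m\sum_r q_r^2\,\ind(z_r>R)\ \le\
\frac1m\sum_r q_r^2\,\tilde s_{ir}s_{jr}\ \le\
\frac1m\sum_r q_r^2\,\ind(z_r\ge-R).
\end{equation}
The outer terms are averages of i.i.d.\ variables in $[0,1]$, and they do not
depend on $k$. As a minimum of two standard Gaussians, $z_r$ lies in a given
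interval of length $R$ with probability at most $2R/\sqrt{2\pi}<R$. So both outer
terms have means within $R$ of $\tau\Prb(z_r\ge0)=\tau P_{ij}$.

Let $\mathcal E_R$ be the event that, for all $i,j$, the left term is at least
$\tau P_{ij}-2R$ and the right term is at most $\tau P_{ij}+2R$. Hoeffding's
inequality and a union bound give the stated probability. On $\mathcal E_R$ we
have $|(K_k-K)_{ij}|\le2R|G_{ij}|$, and hence
$\norm{K_k-K}\le\norm{K_k-K}_F\le2R\norm G_F$.
\end{proof}

\subsection{Convergence of \mac}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first term of~\eqref{eq:width} gives $\Prb(\mathcal E_R)\ge1-\delta$. On
$\mathcal E_R$, suppose that $\norm{e_l}\le\beta^l\norm{e_0}$ for all $l\le k$,
which is true for $k=0$. By~\eqref{eq:drift} and the second term
of~\eqref{eq:width}, every neuron stays within $R$ of its initial position up to
time $k+1$. Then \eqref{eq:rec} and Lemma~\ref{lem:bracket} give
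\[
\norm{e_{k+1}}\le\bigl(\norm{I-\eta K}+\eta\norm{K_k-K}\bigr)\norm{e_k}
\le\bigl(\beta_*+2\eta R\norm G_F\bigr)\norm{e_k}=\beta\norm{e_k}.\qedhere
\]
\end{proof}

\section{Proof of Corollary~\ref{cor:mac}}
\begin{proof}
For $v\in\R^n$, let $g=\sum_i v_i\phi'(w\T x_i)x_i$ with $w\sim\mathcal N(0,I)$.
Then $v\T Kv=\tau\,\E[g\T A^{-1}g]$ and
$v\T\Sigma^\infty v=\E\norm g^2\le L\norm v^2/2$. Therefore
\begin{equation}\label{eq:order}
\frac{\tau}{\kappa\rho}\,\Sigma^\infty\preceq K\preceq
\frac\tau\rho\,\Sigma^\infty\preceq\frac{L}{2\rho}\,I .
\end{equation}
Put $t=\eta\lambda/(\kappa\rho)$. Since $\eta\le2\rho/L$, $\lambda\le L/2$ and
$\tau\ge1/3$, we have $0<t\le1$ and $(t/3)I\preceq\eta K\preceq I$. So
$\beta_*\le1-t/3$. Choose $\beta=1-3t/10$. Then $\beta^2\le1-t/2$, which is the
factor in~\eqref{eq:rate}. From $\beta-\beta_*\ge t/30$ and
$\norm G_F^2\le\norm G\operatorname{tr}G\le nL/\rho^2$ we get
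\[
\frac1{R^2}\le\frac{3600\,\kappa^2nL}{\lambda^2},\qquad
\frac{\eta^2}{\rho^2(1-\beta)^2}=\frac{100\,\kappa^2}{9\lambda^2}.
\]
Hence \eqref{eq:width2} implies~\eqref{eq:width}.
\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}
\begin{proof}
Let $y$ be a unit eigenvector of $I-\eta K$ with eigenvalue $\pm\beta_*$. Fix
$B>0$, and then $R>0$ with $2\eta R\norm G_FB<\beta_*-\beta$. Suppose that
$\mathcal E_R$ occurs, that $\norm{e_0}\le B$, and that
$\norm{e_k}\le\beta^k\norm{e_0}$ for all $k$. For large $m$, \eqref{eq:drift}
shows that Lemma~\ref{lem:bracket} applies at every step. Multiplying
\eqref{eq:rec} by $y\T$ gives
\[
\beta_*|y\T e_k|\le|y\T e_{k+1}|+2\eta R\norm G_FB\beta^k .
\]
The finite number $M=\sup_k\beta^{-k}|y\T e_k|$ therefore satisfies
$\beta_*M<\beta M+(\beta_*-\beta)$, so $M<1$. Since
$y\T e_0=1-y\T u(\theta_0)$, this forces $y\T u(\theta_0)>0$. That event has
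probability at most $1/2$, by symmetry of the $q_r$. The probability in the
proposition is thus at most $1/2+(1+n)/B^2+2n^2e^{-2mR^2}$ for large $m$. Let
$m\to\infty$ and then $B\to\infty$.
\end{proof}

\section{Proof of Proposition~\ref{prop:false}}
\begin{proof}[Proof of (a)]
Here $\bar x=0$, $\mu=L=9/2$ and $K=\tau\Sigma^\infty/\rho$. With
$t=\eta\lambda/\rho\in(0,4/9)$ we have
\[
\beta_*^2\ge(1-\tau t)^2>1-2t>1-9t/4=\gamma>0.
\]
Apply Proposition~\ref{prop:sharp} with $\beta=\sqrt\gamma$.
\end{proof}

For the other two parts, $X_\epsilon\T X_\epsilon=I+x_2x_2\T$ gives $\mu=1$ and
$L=2$. Since $P_{ij}=(\pi-\angle(x_i,x_j))/(2\pi)$, the matrices $P$,
$\Sigma^\infty$ and $K$ are smooth in $\epsilon\in[0,1]$. At $\epsilon=0$, the
null space of $\Sigma^\infty$ is spanned by $v=(1,-1,0)/\sqrt2$. First-order
perturbation of a simple eigenvalue gives
\[
\lambda=v\T\Sigma^\infty v+\mathcal O(\epsilon^2)
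=\frac{\epsilon}{2\pi}+\mathcal O(\epsilon^2).
\]
The same computation applies to $\lambda_{\min}(P)$, so (b) and (c) hold under
either reading of $\lambda_\Gamma$.

\begin{proof}[Proof of (b)]
As $\epsilon\to0$ we have $\eta\to\infty$, while $K_{11}\ge\tau/(2\rho+2)$. Hence
$\beta_*\ge\eta K_{11}-1>1$ for small $\epsilon$. Since
$\gamma=1-c/(4\kappa)\in(0,1)$, Proposition~\ref{prop:sharp} applies with
$\beta=\sqrt\gamma$.
\end{proof}

\begin{proof}[Proof of (c)]
We show that under~\eqref{eq:printed} the neurons move too little to separate the
outputs at $x_1$ and $x_2$. Implied constants do not depend on $\epsilon$, $\eta$
or $k$. Put $\ell=\log m$ and $R=\ell^2/(\epsilon\sqrt m)$. Since $2<a<4$,
\[
\epsilon=o(R),\qquad \ell^4R\to0,\qquad \ell^2\epsilon^2\sqrt m\to0,\qquad
mR^2\to\infty .
\]
Call neuron $r$ \emph{good} if $w_r(0)\T x_1$ and $w_r(0)\T x_2$ are both above
$R^2$ or both below $-R^2$. This fails with probability at most $\epsilon+2R^2$.
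With probability tending to $1$, all of the following hold:
\begin{itemize}
\item $\mathcal E_R$ occurs, $\norm{e_0}\le\ell$, and $\norm{w_r(0)}\le\ell$ for
all $r$;
\item at most $m\ell(\epsilon+R^2)$ neurons are not good;
\item $|u_1(\theta_0)-u_2(\theta_0)|\le1$.
\end{itemize}
Here we used Lemma~\ref{lem:bracket}, Markov's inequality,
$\Prb(\norm{w_r(0)}>\ell)=e^{-\ell^2/2}$ and
$\E(u_1(\theta_0)-u_2(\theta_0))^2\le\epsilon^2$. Assume these events together
with~\eqref{eq:printed}. We derive a contradiction for small $\epsilon$.

Summing the square roots in~\eqref{eq:printed} gives
$\eta\sum_k\norm{e_k}=\mathcal O(\ell/\epsilon)=o(R\sqrt m)$.
By~\eqref{eq:update}, all neurons stay within $R$ of their initial positions. So
Lemma~\ref{lem:bracket} gives $\norm{K_k-K^0}=\mathcal O(R)$, where $K^0$ is the
value of $K$ at $\epsilon=0$. By~\eqref{eq:order}, $0\preceq\eta K^0\preceq I$ and
the null space of $K^0$ is spanned by $v$. Let $b$ be the least positive
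eigenvalue of $K^0$, and let $\Pi$ be the orthogonal projection onto $v^\perp$.
Then \eqref{eq:rec} yields
$\norm{\Pi e_{k+1}}\le(1-b\eta)\norm{\Pi e_k}+\mathcal O(R)\,\eta\norm{e_k}$.
Summing over $k$, we obtain
\begin{equation}\label{eq:small}
\eta\sum_k\bigl(\norm{\Pi e_k}+\epsilon\norm{e_k}\bigr)
=\mathcal O(\ell+R\ell/\epsilon)=o(R^2\sqrt m).
\end{equation}

At a step where $s_{1r}=s_{2r}$, the sum in~\eqref{eq:update} equals
\[
s_{1r}\bigl[((e_k)_1+(e_k)_2)\,x_1+(e_k)_2\,(x_2-x_1)\bigr]+s_{3r}(e_k)_3\,x_3,
\]
which has norm $\mathcal O(\norm{\Pi e_k}+\epsilon\norm{e_k})$. A good neuron has
$s_{1r}=s_{2r}$ while it is within $R^2$ of its initial position.
By~\eqref{eq:small} and induction on $k$, it never leaves that ball.

Finally, let $h(w)=\phi(w\T x_1)-\phi(w\T x_2)$, so that
$|h(w)|\le\epsilon\norm w$. On the ball of a good neuron, $h$ is either $0$ or
$w\T(x_1-x_2)$, so it changes by at most $\epsilon R^2$. For any other neuron it
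changes by at most $\epsilon(2\ell+R)$. Uniformly in $k$, the difference
$u_1-u_2=m^{-1/2}\sum_rq_rh(w_r)$ therefore changes by
\[
\mathcal O\bigl(\sqrt m\,\epsilon\,\ell^2(\epsilon+R^2)\bigr)
=\mathcal O\bigl(\ell^2\epsilon^2\sqrt m+\ell^4R\bigr)=o(1).
\]
It thus stays below $1+o(1)$, whereas \eqref{eq:printed} forces it to converge to
$y_1-y_2=2$.
\end{proof}

\end{document}
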